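\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Stability Proof for Adaptive Control of\\ Uncertain Pure-feedback Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou, Deng and Duan designed an adaptive backstepping controller for pure-feedback systems in pseudo-affine form. They assume that the drift terms and the virtual control coefficients are bounded by unknown multiples of known functions, and that all control coefficients have known signs and are bounded away from zero. Their theorem says that, from every initial state, the closed-loop signals are bounded, the state tends to zero and the adaptive gains converge. A shorter proof is given here, under the same assumptions and for every controller that their procedure allows. One Cauchy--Schwarz inequality shows that a weighted distance from the closed-loop state to a fixed point never increases. The gains are monotone as well, and the theorem follows from these two facts. Neither Young's inequality at each design step, nor a bound on the state derivative, nor Barbalat's lemma is needed.
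\end{abstract}

\section{Introduction}

Backstepping builds a controller for a triangular system by treating each state in turn as the input of the preceding equation. For strict-feedback systems it handles unknown parameters that enter linearly \citep{KKK1995} or nonlinearly \citep{Lin2002}. Pure-feedback systems are harder, because the variable chosen as the input does not enter affinely. One line of work approximates the implicitly defined control laws by neural networks, as in \citet{Wang2006}. Another avoids approximation when the uncertainty is linearly parameterised \citep{Liu2016,LiuTong2016}.

\citet{HDD} obtained a global result that allows nonlinearly parameterised, time-varying uncertainty and unknown control coefficients, with one adaptive gain for each state. To our knowledge, theirs is the only published proof of that result. It derives a Lyapunov inequality at every design step by Young's inequality, adds these inequalities, and absorbs the leftover terms into the update laws. It then integrates and bounds the gains by contradiction. Finally, it bounds the derivatives of the error variables in order to apply Barbalat's lemma. Variants of that lemma are discussed by \citet{Tao1997} and \citet{Farkas2016}, and \citet{Karafyllis2020} weaken its continuity hypothesis to a one-sided one.

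This paper proves the same theorem, under the same two assumptions, by a shorter route. There are two simplifications. First, each error is weighted by its design function. In the weighted variables, all the uncertain and coupling terms together are bounded by a single perfect square, so the $n$ equations are treated at once. Second, the resulting Lyapunov function and the gains are all monotone. The norm of the error therefore has a limit, and no regularity argument is needed to see that this limit is zero. Beyond calculus, the proof uses only the existence and continuation theorem for ordinary differential equations.

The controller and the theorem belong to \citet{HDD}, and the tools used here are classical. Increasing a gain at the rate of a squared error goes back to \citet{Morse1983} and \citet{Byrnes1984}. A quadratic penalty on the gain error is standard in adaptive control \citep{KKK1995}. Bounding all couplings by one quadratic form is common in decentralised adaptive control \citep{Gavel1989}. The device of proving first that a limit exists, and then identifying it by summability, is familiar from \citet{Robbins1971}. The contribution is the proof obtained by applying these tools to this closed loop.

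\section{Problem Formulation}

Write $\bar x_i=(x_1,\dots,x_i)$, and similarly for other vectors. The plant is
\begin{equation}\label{plant}
\dot x_i=\varphi_i(\bar x_i,\theta)+g_i(\bar x_{i+1},\theta)\,x_{i+1},\qquad i=1,\dots,n,
\end{equation}
with state $x=\bar x_n\in\R^n$ and input $x_{n+1}:=u$. The functions $\varphi_i$ and $g_i$ are $\mathcal C^1$. The unknown signal $\theta:[0,\infty)\to\R^m$ is bounded and piecewise continuous. The following bounds are required for all states and inputs, and for all values taken by $\theta$.

\medskip\noindent\textbf{Assumption 1:} For known $\mathcal C^1$ functions $\rho_i\ge0$ and unknown constants $c_i$,
\[
|\varphi_i|\le c_iF_i,\qquad\text{where }F_i:=\rho_i(\bar x_i)\sum_{j=1}^{i}|x_j|,\qquad i=1,\dots,n.
\]

\noindent\textbf{Assumption 2:} For known $\mathcal C^1$ functions $\phi_i>0$ and unknown constants $b_i,B_i>0$,
\[
g_i\ge b_i\quad(1\le i\le n),\qquad g_i\le B_i\,\phi_i(\bar x_{i+1})\quad(1\le i<n).
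\]

Other known signs of the $g_i$ reduce to this case by changing the signs of the variables. The analysis, but not the controller, uses the constant
\[
c=\max\{1,c_1,\dots,c_n,B_1,\dots,B_{n-1}\}.
\]

\noindent\textbf{GASS Problem:} Following \citet{HDD}, globally asymptotic state stabilization means finding a $\mathcal C^1$ dynamic state feedback under which, for each $x(0)\in\R^n$, every closed-loop signal is bounded on $[0,\infty)$ and $x(t)\to0$.

\section{Main results}

We first recall the controller and check that it can be constructed. The stability proof follows.

\subsection{Control Scheme}

\noindent\textbf{\emph{Step 0:}} Fix $\mu_i,\gamma_i,k_{i0}>0$ and put $\alpha_0=\phi_0=0$. For $i=1,\dots,n$, let
\begin{equation}\label{law}
z_i=x_i-\alpha_{i-1},\qquad
\alpha_i=-\mu_ik_i\psi_i^2z_i,\qquad
\dot k_i=\gamma_i\psi_i^2z_i^2,\qquad k_i(0)=k_{i0},
\end{equation}
and apply $u=\alpha_n$. The gains $k_i$ range over $(0,\infty)$, and the $\mathcal C^1$ functions $\psi_i(\bar z_i,\bar k_{i-1})$ are chosen in order below. Once $\psi_1,\dots,\psi_{i-1}$ are fixed, the triangular relations \eqref{law} give a global $\mathcal C^1$ change of variables between $(\bar x_i,\bar k_{i-1})$ and $(\bar z_i,\bar k_{i-1})$. Partial derivatives of $\alpha_{i-1}$ are taken in the variables $(\bar x_{i-1},\bar k_{i-1})$.

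\medskip\noindent\textbf{\emph{Step $i$}} $(1\le i\le n)$\textbf{:} Form the known function
\begin{equation}\label{E}
E_i=F_i+\sum_{j<i}\left[\left|\frac{\partial\alpha_{i-1}}{\partial x_j}\right|\bigl(F_j+\phi_j|x_{j+1}|\bigr)+\left|\frac{\partial\alpha_{i-1}}{\partial k_j}\right|\gamma_j\psi_j^2z_j^2\right].
\end{equation}
Take any $\eta_i(\bar z_i,\bar k_{i-1})\ge0$ and any $\mathcal C^1$ function $\psi_i$ such that
\begin{equation}\label{psi}
E_i\le\eta_i\sum_{j\le i}|z_j|,\qquad \psi_i\ge\max\{1,\eta_i,\phi_{i-1}\}.
\end{equation}

Such functions exist. Each term of $E_i$ is a nonnegative continuous function of $(\bar z_i,\bar k_{i-1})$ times some $|x_j|$ or $|z_j|$ with $j\le i$. Substitute $x_1=z_1$ and $|x_j|\le|z_j|+\mu_{j-1}k_{j-1}\psi_{j-1}^2|z_{j-1}|$ for $j\ge2$. The largest of the resulting coefficients of $|z_1|,\dots,|z_i|$ is a continuous choice of $\eta_i$. A partition of unity then gives a smooth $\psi_i$ above the continuous function $\max\{1,\eta_i,\phi_{i-1}\}$.

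\begin{remark}
\citet{HDD} take $\eta_1=\rho_1$, obtain $\eta_i$ from the same expression \eqref{E} by the same substitution, and require $\psi_i\ge\eta_i+\phi_{i-1}+1$. Hence every controller produced by their procedure satisfies \eqref{psi}.
\end{remark}

\subsection{Stability Analysis}

\begin{theorem}[\citealp{HDD}]\label{main}
Let the plant \eqref{plant} satisfy Assumptions 1 and 2, and let the controller be any one of the form \eqref{law}--\eqref{psi}. For every $x(0)\in\R^n$ and all $k_{i0}>0$, the closed-loop solution exists on $[0,\infty)$ and all its signals are bounded. Moreover, $x(t)\to0$, and each $k_i(t)$ tends to a finite limit $k_{i\infty}>0$.
\end{theorem}

\begin{proof}
The closed-loop vector field is $\mathcal C^1$ in $(x,k,\theta)$, so there is a unique continuous, piecewise $\mathcal C^1$ solution on a maximal interval $[0,t_f)$. The gains are nondecreasing, so $k_i\ge k_{i0}>0$. Put $w_i=\psi_i|z_i|$. Then $|z_i|\le w_i$ and $\dot k_i=\gamma_iw_i^2$.

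The chain rule and the two assumptions give $|\varphi_i-\dot\alpha_{i-1}|\le cE_i$. By \eqref{psi}, therefore,
\[
|\varphi_i-\dot\alpha_{i-1}|\le c\,\psi_i\sum_{j\le i}w_j,
\qquad\text{and}\qquad
|g_iz_{i+1}|\le c\,w_{i+1}\quad(i<n).
\]
Multiply $\dot z_i=g_i\alpha_i+(\varphi_i-\dot\alpha_{i-1})+g_iz_{i+1}$ by $z_i$, the last term being absent for $i=n$. This gives
\[
z_i\dot z_i\le-b_i\mu_ik_iw_i^2+c\,w_i\sum_{j=1}^nw_j .
\]
Sum over $i$ and use $(\sum_iw_i)^2\le n\sum_iw_i^2$:
\begin{equation}\label{key}
z^{\mathrm T}\dot z\le\sum_{i=1}^n(nc-b_i\mu_ik_i)\,w_i^2 .
\end{equation}
Since $\dot k_i=\gamma_iw_i^2$, inequality \eqref{key} says exactly that $\dot W\le0$, where
\begin{equation}\label{W}
W=\|z\|^2+\sum_{i=1}^n\frac{(b_i\mu_ik_i-nc)^2}{b_i\mu_i\gamma_i}.
\end{equation}

Thus $(z,k)$ stays in a compact subset of $\R^n\times(0,\infty)^n$, and $t_f=\infty$. Every closed-loop signal is a continuous function of $(z,k,\theta)$, and so is bounded.

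The functions $W$ and $k_i$ are monotone and bounded, so they converge. By \eqref{W}, $\|z\|^2$ converges too. Its limit is zero, since otherwise $\sum_i\dot k_i/\gamma_i\ge\|z\|^2$ would make $k$ unbounded. Each $\alpha_i$ is a bounded multiple of $z_i$, so $x_i=z_i+\alpha_{i-1}\to0$.
\end{proof}

\begin{remark}
The original analysis also contains a function of the form \eqref{W} implicitly. It appears on completing the squares in inequality (22) of \citet{HDD}, with a larger constant in place of $nc$. There it serves only to give boundedness. Here its monotonicity gives convergence as well. The four families of auxiliary constants $\vartheta_i,\beta_i,\sigma_i,\varepsilon$ used there are replaced by the single constant $c$. The majorant \eqref{E} is common to both proofs, because it defines the controller.
\end{remark}

\begin{remark}\label{extra}
The inequality $W(t)\le W(0)$ gives the explicit bounds
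\begin{equation}\label{bound}
\|z(t)\|^2\le W(0),\qquad b_i\mu_ik_{i\infty}\le nc+\sqrt{b_i\mu_i\gamma_iW(0)} .
\end{equation}
Also, $x$, $z$, $k$ and $u$ are functions of $(z,k)$ alone. The conclusions about these signals therefore remain true if $\theta$ is piecewise continuous and only locally bounded, provided Assumptions 1 and 2 still hold for all its values.
\end{remark}

\section{Examples}

Two scalar examples illustrate Remark~\ref{extra}. The index $i=1$ is omitted.

\subsection{The Gain Bound Is Attained}

Take the classical plant $\dot x=cx+bu$ with constants $c\ge1$ and $b>0$, and let $\rho=\eta=\psi=1$. The closed loop is
\[
\dot x=(c-b\mu k)x,\qquad \dot k=\gamma x^2 .
\]
Here \eqref{key} is an equality, so $W$ is constant and the solution moves on an ellipse. Since $x\to0$, we have $(b\mu k_\infty-c)^2=b\mu\gamma W(0)$. If $x(0)\ne0$, then $|b\mu k_\infty-c|>|b\mu k_0-c|$, and $k_\infty\ge k_0$ forces $b\mu k_\infty>c$. The second bound in \eqref{bound} then holds with equality.

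\subsection{An Unbounded State Derivative}

Take $\dot x=\theta(t)u$ with $\theta\ge1$, and let $\rho=\eta=0$ and $\psi=\mu=\gamma=1$. Choose a continuous $h\ge0$ with $\int_0^\infty h\le1$ and $h(j)=e^{2j}$ for $j=1,2,\dots$. Define
\[
x(t)=\exp\Bigl(-t-\int_0^th\Bigr),\qquad
k(t)=\frac12+\int_0^tx^2,\qquad
\theta(t)=\frac{1+h(t)}{k(t)} .
\]
Then $k\le1$, so $\theta\ge1$ and both assumptions hold. The pair $(x,k)$ solves the closed-loop equations $\dot x=-\theta kx$, $\dot k=x^2$, and $|\dot x(j)|\ge e^{j-1}\to\infty$. For this unbounded $\theta$, the derivative bound used in the original proof is false, while Remark~\ref{extra} still applies.

\section{Conclusion}

Under Assumptions 1 and 2, the stability theorem of Hou, Deng and Duan reduces to the single inequality \eqref{key}. That inequality makes the squared weighted distance \eqref{W} nonincreasing. Together with the monotonicity of the gains, this yields boundedness of the closed loop, convergence of the gains and convergence of the state to zero.

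\end{document}
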